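# Hierarchical Hessians: Characterizing the Functions That Hierarchical Self-Attention Can Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical attention reduces the quadratic cost of Softmax attention to a near-linear one by assuming that each part of the input can be summarized for the rest. This assumption, known as scale separation, is usually adopted as a prior. We determine when it holds for bounded analytic functions. On a hierarchy of polylogarithmic height and branching factor, such a function is computed by a hierarchical self-attention network of polylogarithmic depth, width and precision *if and only if* its Hessians are hierarchical matrices of polylogarithmic numerical rank. No exact low rank, spectral gap or compositional form is assumed. The main step is a stable, nonlinear version of the skeleton decomposition: near a suitable point, the function is approximately the stationary value of a nested energy, with one short summary and one short external field per node. The network is built from derivatives of the target, without training. At fixed accuracy and token dimension it runs in near-linear time. We also show that the characterization fails for networks of constant depth and for functions that are merely smooth.

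## 1 Introduction

Self-attention [19] lets every token interact with every other token, at a cost that is quadratic in their number. Many architectures avoid this cost by arranging the tokens in a tree and letting distant groups interact through pooled summaries. Amizadeh, Abdali, Li and Koishida [2] gave this idea a principled form. Their *hierarchical self-attention (HSA)* is the gradient of a recursively defined energy. Among attention matrices that are constant on sibling blocks, it is the closest to Softmax attention in KL-divergence.

Being closest does not imply being close. The justification for HSA is the *scale separation* prior [6], which says that a subtree can be pooled with little loss. In the main zero-shot experiment of [2], replacing some Softmax layers by HSA loses less than one point of accuracy on IMDB and about 42 points on QNLI. Such a failure might be repaired by a better hierarchical network, or it might be inherent in the function being computed. This leads to a basic question: **which functions can hierarchical attention compute efficiently?**

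For linear maps, the theory of hierarchical matrices [13] gives the answer: the blocks that couple a subtree to its complement must have low numerical rank. For nonlinear maps, existing theory assumes much more, such as a given compositional form [17] or low rank of the entire table of function values [8, 11]. We show that the linear criterion, applied to the Hessian, is already enough.

- We measure scale separation by the *interaction rank*, the numerical rank of the Hessian block between a subtree and its complement. Every finite-precision HSA network has cost at least proportional to this rank.
- Our main result is the converse. An analytic function of interaction rank $r$, on a tree of height $h$ and branching factor $b$, is computed to accuracy $\epsilon$ by $O(h\log(1/\epsilon))$ HSA layers of width $O(br)$. The same network computes the gradient.
- To prove this, we *derive* a nested energy from the function itself. Each of its terms evaluates the function on an input with few active coordinates.
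- The construction is algorithmic and extends to sequence-to-sequence maps. It therefore gives a necessary and sufficient condition for converting an analytic model into an efficient hierarchical one without training.

## 2 Representing Scale Separation

There are $N\ge2$ tokens $x_i\in[-1,1]^d$. We write $n=Nd$ and $Q=[-1,1]^n$. The tokens are the leaves of a tree with root $R$ and height $h$, whose internal nodes have between $2$ and $b$ children. For a node $A$, let $\ell(A)$ be its set of leaves and $N_A$ their number. Let $\mathrm{in}(A)\subseteq\{1,\dots,n\}$ be the coordinates of these tokens, and $\mathrm{out}(A)$ the remaining coordinates. For a vector or matrix, $|\cdot|$ is the largest modulus of an entry.

Fix $\sigma\in(0,1]$. Throughout, $C$ denotes a sufficiently large constant that depends only on $\sigma$.

**Definition 2.1 (Admissible Function).** A function $\phi:Q\to\mathbb R$ is *admissible* if it extends holomorphically, with $|\phi|\le1$, to $\{x+z: x\in Q,\ z\in\mathbb C^n,\ |z|<\sigma\}$.

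For example, take a fixed Softmax transformer with real-analytic token-wise maps and arbitrary real position biases. After scaling, its outputs are admissible with $\sigma$ independent of $N$. The reason is that moving all logits by complex amounts of small size $\tau$ multiplies each attention weight by $1+O(\tau)$.

**Definition 2.2 (Interaction Rank).** For $A\ne R$, let
$$H_A(x)=\big(\partial_a\partial_c\phi(x)\big)_{a\in \mathrm{in}(A),\,c\in \mathrm{out}(A)}.$$
The *interaction rank* $r(\delta)$ is the largest number of singular values of $H_A(x)$ that exceed $\delta$, over all $A\neq R$ and $x\in[-\frac12,\frac12]^n$.

Thus $r(\delta)$ is small when each Hessian, taken on its own, is a hierarchical matrix. The singular vectors may change with $x$, and they may depend on tokens on both sides of the cut. A subtree therefore does not know which of its features the other tokens need. This is the main obstacle to using the rank in a computation.

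## 3 The Power of Hierarchical Self-Attention

### 3.1 HSA Revisited

We recall the mechanism of [2]. In a head of dimension $w'$, token $i$ has a query $\mathbf q_i$, a key $\mathbf k_i$ and a value $\mathbf v_i$, normalized so that $\|\mathbf q_i\|_2^2=\|\mathbf k_i\|_2^2=w'$. Each node has a position embedding $\pi_A$. For siblings $A,B$, put
$$\psi_{A\to B}=-\pi_A^T\pi_B+\sqrt{w'}-\bar{\mathbf q}_A^T\bar{\mathbf k}_B/\sqrt{w'},$$
where a bar denotes the mean over the leaves of a node. Set $\alpha=0$ at the leaves, and define recursively
$$D(A)=\alpha(A)+\sum_{B\in sib(A)}N_Be^{-\psi_{A\to B}},\qquad \alpha(P)=\prod_{A\in chd(P)}D(A)^{N_A/N_P}.$$
Token $i$ receives $\sum_j\theta_{ij}\mathbf v_j$. Here $\theta_{ii}=0$, and for siblings $A,B$ with $i\in\ell(A)$ and $j\in\ell(B)$,
$$\theta_{ij}=\frac{e^{-\psi_{A\to B}}}{D(A)}\prod_{P}\frac{\alpha(P)}{D(P)}.\tag{1}$$
The product runs over the proper ancestors $P\neq R$ of $A$. One head takes $O(Nbw')$ operations.

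**Definition 3.1 (HSA Network).** An HSA network has $L$ layers, width $w$ and precision $p\ge\log_2(wN)$. Token $i$ starts in state $x_i$. Each layer has heads of total dimension at most $w$, with position embeddings that do not depend on the input. In a layer, each token:

1. computes its queries, keys and values from its state, with $|\mathbf v_i|\le2^p$;
2. receives the HSA outputs, with an arbitrary error of at most $2^{-p}$ per coordinate;
3. updates its state.

At the end, each token outputs a number, and the network returns their mean. All token-wise maps are arbitrary and may depend on $i$.

The network *computes $\phi$ to accuracy $\epsilon$* if it returns $\phi(x)\pm\epsilon$ for all $x\in Q$ and all permitted errors. We write $\mathrm{cost}(\epsilon)$ for the least $Lwp$ among such networks.

Allowing arbitrary token-wise maps is customary [18], and it strengthens the lower bound below. The upper bound uses only explicit polynomials and rounding.

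### 3.2 The Characterization

**Theorem 3.2 (Interaction rank determines the cost of HSA).** *Let $\phi$ be admissible, let $0<\epsilon\le1/4$, and put $k=\lceil\log(1/\epsilon)\rceil$.*

**(a)** $\mathrm{cost}(\epsilon)=\Omega\big(r(13\sigma^{-2}n\epsilon^{1/3})\big)$.

**(b)** *Put $r=r\big((nk)^{-Chk}\big)$. A single-head HSA network with*
$$L\le Chk,\qquad w\le4br+2,\qquad p\le Chk\log(nk)$$
*computes $\phi$ to accuracy $\epsilon$. Each token $i$ also obtains every coordinate of $\nabla_{x_i}\phi(x)$ to accuracy $\epsilon$.*

**(c)** *Put $s=(d+br+b)^{Ck}$. The network in (b) has at most $Ns$ distinct parameters and runs in $Nhs$ arithmetic operations. Given an oracle for the derivatives of $\phi$ at complex points, it can be constructed with probability at least $0.99$ using $\mathrm{poly}(n,k)+Ns$ operations and oracle calls.*

*Proof.* See Appendix D.1 for (a), and Appendix D.4 for (b) and (c). ∎

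The two rank thresholds differ, but for shallow trees their logarithms are polynomially related. This gives an equivalence.

**Corollary 3.3 (Scale separation).** *Consider a family of admissible functions with a common $\sigma$, on trees with $b,h\le\mathrm{polylog}(n)$. The following are equivalent:*

1. $\mathrm{cost}(\epsilon)\le\mathrm{polylog}(n/\epsilon)$ *for all $\epsilon\le1/4$.*
2. $r(\delta)\le\mathrm{polylog}(n/\delta)$ *for all $\delta\le1/4$.*

*Proof.* For one direction, apply (a) with $\epsilon=(\sigma^2\delta/(13n))^3$. For the other, apply (b). ∎

When these conditions hold and $d,\epsilon$ are fixed, part (c) gives $N\,\mathrm{polylog}\,N$ parameters and operations. By comparison, a general polynomial of degree $k$ has $N^{\Theta(k)}$ coefficients.

### 3.3 Generalizing the Skeleton Decomposition to Nonlinear Energies

A matrix $H$ of rank $r$ is determined by $r$ suitable rows $I$ and columns $J$, through $H=H[\cdot,J]\,H[I,J]^{-1}H[I,\cdot]$. For $f(x,y)=x^THy$, this says that $f(x,y)$ is the stationary value of
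$$f(x,v)+f(u,y)-f(u,v)$$
over vectors $u$ supported on $I$ and $v$ supported on $J$. The last expression makes sense for any $f$. We show that it remains accurate for nonlinear $f$, under numerical rank, and at all nodes of the tree at once.

All vectors below are padded with zeros to lie in $\mathbb C^n$. Fix a base point $x_0$ and put $f(\xi)=\phi(x_0+\xi)$. Give each node $A\ne R$ two vectors:

- a *summary* $u_A$, supported on a set $I_A\subseteq\mathrm{in}(A)$;
- a *field* $v_A$, supported on a set $J_A\subseteq\mathrm{out}(A)$.

Put $v_R=0$. Writing $P$ for the parent of $A$, define
$$a_A=\begin{cases}\xi_i&\text{if $A$ is the leaf $i$,}\\ \sum_{B\in chd(A)}u_B&\text{otherwise,}\end{cases}\qquad o_A=v_P+\sum_{B\in sib(A)}u_B .$$
The summary $u_A$ stands in for the inside vector $a_A$, and the field $v_A$ stands in for the outside vector $o_A$. With $z=(u_A,v_A)_{A\neq R}$, the *nested energy* is
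$$E(\xi,z)=\sum_AE_A,\qquad E_R=f(a_R),\qquad E_A=f(a_A+v_A)-f(u_A+v_A)\quad(A\ne R).\tag{2}$$

**Theorem 3.4 (Nested energy).** *Let $\phi$ be admissible and $0<\delta\le n^{-C}$. There are a point $x_0\in\mathbb C^n$ with $|x_0|\le\sigma/8$, a radius $\lambda\ge(n\log(1/\delta))^{-Ch}$, and sets $I_A,J_A$ of size at most $2r(\delta^7)$ with the following property. For $|\xi|<\lambda$, the energy $E(\xi,\cdot)$ has a stationary point $z(\xi)$, holomorphic in $\xi$, such that*
$$|E(\xi,z(\xi))-f(\xi)|\le\delta .$$
*This point solves a system*
$$u_A=U_A(a_A,v_A),\qquad v_A=V_A(u_A,o_A),\tag{3}$$
*where $U_A,V_A$ are holomorphic, $U_A(0,\cdot)=0$ and $V_A(\cdot,0)=0$.*

*Proof.* See Appendices D.2 and D.3. ∎

The difficulty is the absence of a spectral gap. Singular values just below $\delta$ are discarded, while those just above $\delta$ are inverted. The resulting error in the summaries need not tend to zero with $\delta$. The proof instead controls the change in the *gradient* of $f$ along paths, and shows that these errors add over the tree.

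Theorem 3.4 is local. To reach all of $Q$, we solve (3) in power series along the segment from $x_0$ to the input, and then continue analytically. Each sweep of the tree yields one more coefficient (Appendix C).

## 4 Applications and Counterexamples

### 4.1 Zero-Shot Conversion of Sequence Models

Let $F:Q\to\mathbb R^n$ have admissible coordinates, with $d$ outputs at each token. Give token $i$ an additional input $y_i\in[-1,1]^d$, and put
$$\phi_F(x,y)=\frac{y^TF(x)}{2n}.$$
This function is admissible. A network whose tokens output $F$ also computes $\phi_F$, by mean pooling. Conversely, $F=2n\nabla_y\phi_F$, so Theorem 3.2(b) at accuracy $\epsilon/(2n)$ computes $F$ to accuracy $\epsilon$.

Hence, on the trees of Corollary 3.3, **an admissible sequence model has HSA replacements of polylogarithmic cost exactly when $\phi_F$ has polylogarithmic interaction rank.** Part (c) constructs the replacement without training data.

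### 4.2 Equilibrium Models

The criterion can be checked without knowing a hierarchical algorithm. Consider
$$\phi(x)=c\,\min_y\Big[\tfrac12y^TWy+\sum_ag_a(y_a)-x^Ty\Big],\qquad0<c\le1,$$
where $W$ is symmetric and $W+\mathrm{diag}(g_a'')\succeq\mu\,\mathrm{Id}$ everywhere, with $\mu>0$. The Hessian of $\phi$ is $-c\,(W+\mathrm{diag}(g_a''))^{-1}$, evaluated at the minimizer. By block inversion, each $H_A$ is the corresponding block of $W$ multiplied on both sides by matrices of operator norm at most $1/\mu$.

So $r(\delta)$ is at most the largest numerical rank of these blocks of $W$ at threshold $\mu^2\delta$. Whenever $\phi$ is admissible, $O(h\log(1/\epsilon))$ layers compute this nonlinear equilibrium energy, with a width set by the linear coupling $W$.

### 4.3 The Roles of Depth and Analyticity

**Proposition 4.1.** *The following hold on balanced binary trees.*

1. *For every fixed $L$, there are admissible polynomials with $d=O(\log N)$ and $r(\delta)=O(\log N)$ for all $\delta$, for which $L$-layer networks need $wp=\Omega(N)$ at an accuracy $\epsilon=e^{-\mathrm{polylog}N}$.*
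2. *There are $C^\infty$ functions with $r(\delta)\le2$ for all $\delta$ and $\mathrm{cost}(1/4)=\Omega(N)$. Their derivatives of each order, along directions with $|\cdot|\le1$, are bounded independently of $N$.*

*Proof.* See Appendix D.5. ∎

By Theorem 3.2, the functions in the first part have polylogarithmic cost once the depth may grow. Scale separation therefore means that a subtree can be summarized through a short repeated exchange. A single pooling step is not enough.

## 5 Conclusions

For analytic functions on shallow hierarchies of small branching factor, efficient hierarchical attention is equivalent to a linear-algebraic property of the Hessian. When this property holds, the function supplies its own nested energy, and a few sweeps of HSA evaluate it. Two questions remain: whether the rank threshold in Theorem 3.2(b) can be raised to $\mathrm{poly}(\epsilon/n)$, and whether gradient training finds networks of the size constructed here.

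## A Notations

| Notation | Description |
|---|---|
| $chd(A)$, $sib(A)$ | The children of $A$; its siblings, excluding $A$ |
| $\mathrm{dep}(A)$, $\mathrm{ht}(A)$ | The depth of $A$; the height of its subtree. Both are at most $h\le n$ |
| $\xi_A$ | The restriction of $\xi$ to $\mathrm{in}(A)$ |
| $\nabla_Jf$ | The partial derivatives of $f$ in the coordinates $J$ |
| $\mathbb D(\rho)$ | The open polydisc of radius $\rho$ about $0$ |
| $\mathbb T^n$ | The vectors in $\mathbb C^n$ whose coordinates all have modulus $1$ |
| $[t^m]g$ | The $m$th Taylor coefficient of $g$ at $t=0$ |

The tree has fewer than $2n$ nodes.

## B Related Work

**Hierarchical models**: Hierarchical matrices [13] have inspired attention mechanisms [2, 21] and networks for nonlinear solution maps. The closest in aim is that of Fan, Lin, Ying and Zepeda-Núñez [9], who insert nonlinear layers into the hierarchical matrix algorithm and validate the result numerically. Approximation theorems are known for functions given as tree compositions [17] and for functions of low hierarchical tensor rank [8, 11]. Those ranks concern the table of function values, whereas ours concerns the Hessian at one point at a time.

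**Communication complexity**: Abelson [1] showed that the rank of the mixed Hessian is a lower bound on the number of smooth real messages that two parties must exchange; see [5] for recent developments. Luo and Tsitsiklis [14] showed that this bound can be far from tight for exact computation. Theorem 3.2(a) is a finite-precision form of Abelson's bound, combined with a simulation in the style of [18]. The main contribution here is the converse for *numerical* rank, with finitely many bits, at all cuts of a tree simultaneously. We know of no earlier result of this kind.

**Borrowed techniques**: Choosing skeletons by maximal volume and local exchanges comes from [10, 12]. Our search also moves the base point and treats all nodes together. The summaries are nonlinear analogues of the equivalent densities of [20]. For one cut of exactly constant rank, the stationary-value formula is related to the classical reduction of canonical relations by generating families [4]. Differentiating a Schur complement to turn a pointwise rank bound into a decomposition appears in work on tensor rank [7, 15]. Continuation by a conformal map is classical, and is used algorithmically in [3].

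## C Efficient Calculation of the Nested Energy

A *skeleton* $\mathcal S$ assigns to each $A\ne R$ two sets $I_A\subseteq\mathrm{in}(A)$ and $J_A\subseteq\mathrm{out}(A)$ of a common size $m_A$. Its volume is
$$\mathrm{Vol}(x,\mathcal S)=\prod_{A\ne R}\delta^{-m_A}\det H_A(x)[I_A,J_A],$$
where an empty determinant is $1$. The *neighbors* of $\mathcal S$ are $\mathcal S$ itself and the skeletons obtained by one change at one node. A change replaces a row, replaces a column, adds a row and a column, or deletes a row and a column. Put
$$G=8n/\sigma^2,\qquad\Lambda=2n^2\log(G/\delta),\qquad\rho_1=\sigma/(16\Lambda).$$

**Algorithm 1: Skeleton Search**

1. Start with $x=0$ and all sets empty.
2. Draw $\lceil\Lambda\log(300\Lambda)\rceil$ uniform points $\zeta\in\mathbb T^n$.
3. If some drawn $\zeta$ and some neighbor $\mathcal S'$ satisfy $|\mathrm{Vol}(x+\rho_1\zeta,\mathcal S')|>2|\mathrm{Vol}(x,\mathcal S)|$, move to $(x+\rho_1\zeta,\mathcal S')$ and go to Step 2.
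4. Return $x_0=x$ and $\mathcal S$.

Algorithm 1 is run once. On each input $x\in Q$, the network then computes truncated series $u_A(t)=\sum_{m=1}^Ku_{A,m}t^m$ and $v_A(t)=\sum_{m=1}^Kv_{A,m}t^m$, where $K=O(k)$. At the leaves, $a_i(t)=t\xi_i$ with $\xi=x-x_0$.

**Algorithm 2: Bottom-up and Top-down Sweeps**

For $m=1,\dots,K$:

1. From the leaves upward, set $u_{A,m}$ to $[t^m]U_A(a_A(t),v_A(t))$, rounded coordinatewise to the grid $\delta(\mathbb Z+\mathrm i\mathbb Z)$.
2. From the root downward, set $v_{A,m}=[t^m]V_A(u_A(t),o_A(t))$.

Return $\mathrm{Re}\sum_{j=0}^Kc_j[t^j]E(t\xi,z(t))$, with the constants $c_j$ of Lemma D.4.

This order of evaluation is well defined. Since $U_A(0,\cdot)=0$ and the series have no constant term, Step 1 uses only coefficients of $v_A$ of order below $m$. Likewise, Step 2 uses only coefficients of $u_A$ of order below $m$.

## D Proofs

### D.1 Theorem 3.2(a): The Lower Bound

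**Lemma D.1 (Simulation).** *Let $A\neq R$. Give Alice the tokens in $\ell(A)$ and Bob the others. They can deterministically simulate a permitted execution of an HSA network with $2L$ messages and $O(Lwp)$ bits. The output is the sum of a number known to Alice and a number known to Bob.*

*Proof.* For each head, Alice sends $\bar{\mathbf q}_A$, $\bar{\mathbf k}_A$, $\bar{\mathbf v}_A$ and, unless $A$ is a leaf, $\log\alpha(A)$. By (1), Bob can then compute the attention outputs of his tokens. He returns two quantities:

- the product of $\alpha(P)/D(P)$ over $P=A$ and its non-root ancestors;
- the vector $\sum_{j\notin\ell(A)}\theta_{ij}\mathbf v_j$, which is the same for all $i\in\ell(A)$.

These let Alice compute the attention outputs of her tokens.

Each $\log D$ and each finite $\log\alpha$ is built from averages and log-sum-exp operations. It is therefore $1$-Lipschitz, in the maximum norm, in the $\psi$'s and in $\log\alpha(A)$. Each $\log\theta_{ij}$ with $i\ne j$ is a signed sum of at most $2h$ such terms. So transmission errors of a small size $\tau$ change the outputs by $O(hw2^p\tau)$, and $\tau=2^{-O(p)}$ keeps this below $2^{-p}$.

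The same Lipschitz bound places $\log\alpha(A)$ within $\sqrt w$ of an input-independent constant. All other transmitted numbers are $O(2^p)$. Hence $O(p)$ bits per number suffice. ∎

Let $\delta=13\sigma^{-2}n\epsilon^{1/3}$. Suppose that $H_A(x)$ has singular values $\varsigma_1,\dots,\varsigma_r>\delta$, where $r\ge1$ and $|x|\le1/2$. Let $\mu_j,\nu_j$ be corresponding left and right unit singular vectors. Cauchy's estimate gives $\delta<\varsigma_1\le2n/\sigma^2$, so $\tau=\sigma^3\delta/(16n)$ is at most $\sigma/2$. For $\beta\in\{0,1\}^r$, put
$$y_\beta=\frac{\tau}{\sqrt r}\sum_j\beta_j\mu_j,\qquad y'_\beta=\frac{\tau}{\sqrt r}\sum_j\beta_j\frac{\delta}{\varsigma_j}\nu_j .$$
All points $x+y_\beta+y'_{\beta'}$ lie in $Q$. At each of them, $\phi$ differs from its quadratic Taylor polynomial at $x$ by at most $\sum_{j\ge3}(\tau/\sigma)^j\le2(\tau/\sigma)^3$.

If the simulation has fewer than $2^r$ transcripts, then two inputs $(\beta,\beta)$ and $(\beta',\beta')$ with $\beta\ne\beta'$ share one. The inputs $(\beta,\beta')$ and $(\beta',\beta)$ then share it too. The alternating sum of the four outputs is zero, so the alternating sum of the four values of $\phi$ is at most $4\epsilon$. But that sum is at least
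$$(y_\beta-y_{\beta'})^TH_A(x)(y'_\beta-y'_{\beta'})-8(\tau/\sigma)^3\ \ge\ \frac{\tau^2\delta}{2n}=\frac{\sigma^6\delta^3}{512n^3}>4\epsilon .$$
This contradiction shows that $Lwp=\Omega(r)$. ∎

### D.2 A Common Skeleton for All Nodes

At a node $A$, abbreviate $H=H_A$, $I=I_A$ and $J=J_A$. Define
$$M=H[I,J],\qquad X=H[\cdot,J]M^{-1},\qquad Y=M^{-1}H[I,\cdot],\qquad S=H-XMY .$$
Then $X[I,\cdot]$ and $Y[\cdot,J]$ are identity matrices, and $S$ vanishes on the rows $I$ and the columns $J$. If $I$ is empty, then $S=H$.

**Lemma D.2 (Stable skeleton).** *Let $\delta\le n^{-C}$ and $\rho=\rho_1/(128n)$. Algorithm 1 makes at most $2\Lambda$ moves and returns $|x_0|\le\sigma/8$. With probability at least $0.99$, every node $A\ne R$ has $m_A\le2r(\delta^7)$, and throughout $x_0+\mathbb D(\rho)$ its matrix $M$ is invertible, with*
$$|X|,\quad|Y|,\quad\delta|M^{-1}|,\quad|S|/\delta\ \le\ 30.\tag{4}$$

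*Proof.* **Termination**: On $\mathbb D(\sigma/2)$, Cauchy's estimate bounds the operator norm of the Hessian by $G$. Hence $|\mathrm{Vol}|\le e^\Lambda$ there. The first $2\Lambda$ moves stay within distance $\sigma/8$ of the origin. The volume starts at $1$ and more than doubles in modulus at each move, so there are at most $\Lambda/\log2$ moves.

**Entry bounds**: Call a pair $(x,\mathcal S)$ *good* if, for every neighbor, the test in Step 3 succeeds on at most a $1/\Lambda$ fraction of $\mathbb T^n$. At any other pair, the algorithm stops with probability at most $1/(300\Lambda)$. So it returns a good pair with probability at least $0.99$. Assume that it does, and put $V_0=|\mathrm{Vol}(x_0,\mathcal S)|\ge1$.

For a neighbor $\mathcal S'$, consider the plurisubharmonic function
$$\xi\mapsto\log^+\frac{|\mathrm{Vol}(x_0+\xi,\mathcal S')|}{2V_0}.$$
It is at most $\Lambda$, so its mean on $\rho_1\mathbb T^n$ is at most $1$. It is bounded above by its Poisson integral. For $|\xi|\le\rho_1/(4n)$, the product Poisson kernel is at most $\big(\frac{4n+1}{4n-1}\big)^n\le2$. Therefore
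$$|\mathrm{Vol}(x_0+\xi,\mathcal S')|\le2e^2V_0\le15V_0\qquad\text{for }|\xi|\le\rho_1/(4n).$$
For $\mathcal S'=\mathcal S$, the Schwarz lemma now gives $|\mathrm{Vol}(x_0+\xi,\mathcal S)|\ge V_0/2$ on $\mathbb D(\rho)$. Thus every ratio $\mathrm{Vol}(\cdot,\mathcal S')/\mathrm{Vol}(\cdot,\mathcal S)$ has modulus at most $30$ there. By Cramer's rule and the Schur determinant formula, the four kinds of change give, up to sign, the nontrivial entries of $X$, $Y$, $S/\delta$ and $\delta M^{-1}$. This proves (4).

**Size**: Suppose that $m=m_A>2r(\delta^7)$. Write $x_0=x'+\mathrm ix''$ with $x',x''$ real, and put
$$g(\zeta)=G^{-m}\det M(x'+2\zeta x''),\qquad|\zeta|\le1.$$
Then $|g|\le1$. For real $\zeta$, the argument of $M$ lies in $[-\frac12,\frac12]^n$. Passing to a submatrix does not increase singular values, so $|g(\zeta)|\le\delta^{7m/2}$ for these $\zeta$.

In the upper half-disc, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac13$ at $\mathrm i/2$. Since $\log|g|$ is subharmonic, $|g(\mathrm i/2)|\le\delta^{7m/6}$. On the other hand, (4) gives $|g(\mathrm i/2)|\ge(\delta/(30nG))^m$. These bounds contradict each other when $\delta\le n^{-C}$. ∎

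### D.3 Theorem 3.4: The Nested Energy

Fix $x_0$ and $\mathcal S$ as in Lemma D.2. From now on, Hessians are those of $f$, so (4) holds on $\mathbb D(\rho)$. Put
$$\kappa=1000n^2/\rho,\qquad\eta=\kappa^{-2},\qquad\lambda=\kappa^{-2h-4}.$$
This $\lambda$ satisfies the stated lower bound.

The next lemma is the central estimate. It concerns a motion inside $A$ that barely affects the outside gradient, and a motion outside $A$ that barely affects the inside gradient. It shows that the first property survives when the two motions are combined.

**Lemma D.3 (Rectangle lemma).** *Let $\gamma:[0,s_1]\to\mathbb C^{\mathrm{in}(A)}$ and $\omega:[0,t_1]\to\mathbb C^{\mathrm{out}(A)}$ be piecewise $C^1$ paths, with $s_1,t_1\le2n$ and $|\gamma|,|\omega|,|\gamma'|,|\omega'|\le\eta$. Put*
$$g_{\rm out}(s,t)=\gamma'(s)^TH_A(\gamma(s)+\omega(t)),\qquad g_{\rm in}(s,t)=H_A(\gamma(s)+\omega(t))\,\omega'(t).$$
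*Suppose that $|g_{\rm out}(s,0)|\le2\delta\eta$ and $|g_{\rm in}(0,t)|\le2\delta\eta$ for all $s,t$. Then*
$$|g_{\rm out}(s,t)-g_{\rm out}(s,0)|\le\frac{\delta\eta}{2n}.\tag{5}$$
*Moreover, $\tilde f(s,t)=f(\gamma(s)+\omega(t))$ satisfies*
$$|\tilde f(s_1,t_1)-\tilde f(0,t_1)-\tilde f(s_1,0)+\tilde f(0,0)|\le\frac{\delta}{2n}.\tag{6}$$

*Proof.* By (4) and Cauchy's estimate, the first partial derivatives of $X$, $Y$, $\delta M^{-1}$ and $S/\delta$ have entries of modulus at most $60/\rho$ on $\mathbb D(\rho/2)$. Differentiate $H=XMY+S$ in a coordinate $c$, using $\partial_cM=-M(\partial_cM^{-1})M$. Since $\gamma'^TXM=(g_{\rm out})_J$ and $MY\omega'=(g_{\rm in})_I$, we get
$$\begin{aligned}\gamma'^T(\partial_cH)\omega'={}&\gamma'^T(\partial_cX)(g_{\rm in})_I+(g_{\rm out})_J(\partial_cY)\omega'\\&-(g_{\rm out})_J(\partial_cM^{-1})(g_{\rm in})_I+\gamma'^T(\partial_cS)\omega'.\end{aligned}$$
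Wherever $|g_{\rm out}|,|g_{\rm in}|\le3\delta\eta$, the modulus of this expression is at most
$$\frac{60n^2}{\rho}(3+3+9+1)\,\delta\eta^2\le\kappa\delta\eta^2 .$$
Third derivatives are symmetric. Hence the same expression is coordinate $c$ of $\partial_tg_{\rm out}$ if $c\in\mathrm{out}(A)$, and coordinate $c$ of $\partial_sg_{\rm in}$ if $c\in\mathrm{in}(A)$.

So as long as the bound $3\delta\eta$ holds, integration shows that $g_{\rm out}$ and $g_{\rm in}$ differ from their boundary values by at most $2n\kappa\delta\eta^2\le\delta\eta/(2n)$. In particular, both are then at most $2.5\,\delta\eta$.

This strict improvement implies that the bound holds everywhere. Divide the domain into closed cells on which both paths are $C^1$, and treat the cells in lexicographic order. At the lower-left corner of a cell, the bound $2.5\,\delta\eta$ follows from the hypotheses and the earlier cells. If the bound $3\delta\eta$ holds on the part of the cell with $s+t\le\tau$, then the bound $2.5\,\delta\eta$ holds there. By continuity, $\tau$ can be increased until the cell is covered. This proves (5).

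Finally, the left side of (6) equals $|\iint g_{\rm out}\,\omega'\,ds\,dt|$, which is at most $12n^3\delta\eta^2\le\delta/(2n)$. ∎

**The maps $U_A$ and $V_A$**: Let $a\in\mathbb C^{\mathrm{in}(A)}$ and $y\in\mathbb C^{\mathrm{out}(A)}$ satisfy $|a|,|y|<\kappa^{-4}$. Write $I'=\mathrm{in}(A)\setminus I$. Define a path on $[0,1]$ by
$$\gamma(1)=a,\qquad\gamma_{I'}(s)=s\,a_{I'},\qquad\gamma_I'(s)=-X(\gamma(s)+y)[I',\cdot]^Ta_{I'}.\tag{7}$$
By (4), $|\gamma'|\le30n|a|$ and $|\gamma|\le31n|a|\le\eta$. So the solution exists on all of $[0,1]$ and is holomorphic in $(a,y)$. Put $U_A(a,y)=\gamma(0)$. This vector is supported on $I$, and $|U_A(a,y)|\le\kappa|a|/4$.

Equation (7) says that $\gamma'^TX=0$, and hence $\gamma'^TH=\gamma'^TS$. Since the columns $J$ of $S$ vanish,
$$|\gamma'^TH_A(\gamma+y)|\le\delta\eta,\qquad\nabla_Jf(U_A(a,y)+y)=\nabla_Jf(a+y).\tag{8}$$

Now exchange the roles of the two sides. For $|u|,|o|<\kappa^{-4}$, we obtain a path $\omega$ from a vector $V_A(u,o)$ supported on $J$ to $o$. It satisfies $|V_A(u,o)|\le\kappa|o|/4$ and
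$$|H_A(u+\omega)\omega'|\le\delta\eta,\qquad\nabla_If(u+V_A(u,o))=\nabla_If(u+o).\tag{9}$$

**Solving the system**: Let $\mathbb B$ be the polydisc of all $z$ with
$$|u_A|<\lambda\kappa^{h+1-\mathrm{dep}(A)},\qquad|v_A|<\lambda\kappa^{h+\mathrm{dep}(A)},$$
and let $\|\cdot\|_*$ be the norm with unit ball $\mathbb B$. All these radii lie between $\lambda$ and $\kappa^{-4}$. The summands of $a_A$ have disjoint supports, and so do those of $o_A$. Thus, for $|\xi|<\lambda$ and $z\in\mathbb B$,
$$|a_A|<\lambda\kappa^{h-\mathrm{dep}(A)},\qquad|o_A|<\lambda\kappa^{h+\mathrm{dep}(A)-1}.$$
The right sides of (3) therefore define a holomorphic map $\Phi(\xi,z)$ with $\|\Phi\|_*\le1/4$. By Cauchy's estimate, it is $\frac12$-Lipschitz in $z$ on the ball $\|z\|_*\le1/2$. For every perturbation $e$ with $\|e\|_*<1/4$, the equation
$$z=\Phi(\xi,z)+e\tag{10}$$
has a unique solution $Z(\xi,e)$ in that ball. It is holomorphic, as a uniform limit of iterates, and $Z(0,0)=0$. We take $z(\xi)=Z(\xi,0)$.

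**Stationarity**: If $P$ is the parent of $A$, then $a_P+v_P=u_A+o_A$. Hence
$$\frac{\partial E}{\partial v_A}=\nabla_{J_A}f(a_A+v_A)-\nabla_{J_A}f(u_A+v_A),$$
$$\frac{\partial E}{\partial u_A}=\nabla_{I_A}f(u_A+o_A)-\nabla_{I_A}f(u_A+v_A).$$
Both vanish at $z(\xi)$, by (3), (8) and (9).

**Accuracy**: Fix $z=z(\xi)$. Each $A\ne R$ has a path $\gamma_A$ from $u_A$ to $a_A$, given by (7) with $y=v_A$. It also has a path $\omega_A$ from $v_A$ to $o_A$, with $u=u_A$.

Define a path $\Gamma_A$ from $u_A$ to $\xi_A$ recursively. First follow $\gamma_A$. Then, for the children $B_1,B_2,\dots$ in turn, move the block $\mathrm{in}(B_j)$ along $\Gamma_{B_j}$. At the root, omit the first leg and start at $a_R$. We concatenate without rescaling time. So every path has duration at most $2n$, and its points and velocities are bounded by $\eta$.

We prove by induction on height that, for $A\ne R$,
$$|\Gamma_A'^TH_A(\Gamma_A+v_A)|\le\Big(1+\frac{\mathrm{ht}(A)}{2n}\Big)\delta\eta.\tag{11}$$
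For leaves, this is (8). Let $P$ be an internal node, possibly the root, whose children satisfy (11). While the block $B_j$ moves, the point $\Gamma_P+v_P$ equals $\Gamma_{B_j}+y_j$, where
$$y_j=v_P+\sum_{i<j}\xi_{B_i}+\sum_{i>j}u_{B_i}.$$
We show, by an inner induction on $j$, that
$$|\Gamma_{B_j}'^TH_{B_j}(\Gamma_{B_j}+y_j)|\le\Big(1+\frac{\mathrm{ht}(P)}{2n}\Big)\delta\eta.\tag{12}$$

Apply Lemma D.3 at the node $B_j$, with $\gamma=\Gamma_{B_j}$. Let $\omega$ follow $\omega_{B_j}$ and then move the blocks $B_1,\dots,B_{j-1}$ along their paths. This $\omega$ runs from $v_{B_j}$ to $y_j$ in time at most $2n$. The hypotheses of the lemma hold for the following reasons.

- The bound on $g_{\rm out}(s,0)$ is (11) for $B_j$.
- On the first leg of $\omega$, the bound on $g_{\rm in}(0,t)$ is (9).
- While $B_i$ moves, with $i<j$, we have $u_{B_j}+\omega=\Gamma_{B_i}+y_i$. Since $\mathrm{in}(B_j)\subseteq\mathrm{out}(B_i)$, the vector $g_{\rm in}(0,t)$ is a subvector of the one bounded in (12) for $i$.

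Now (5) at $t=t_1$ gives (12) for $j$. Since $\mathrm{out}(P)\subseteq\mathrm{out}(B_j)$, the bounds (12) and (8) give (11) for $P\ne R$. This completes both inductions.

Put $\Delta_A=f(\xi_A+v_A)-f(u_A+v_A)$ for $A\ne R$, and $\Delta_R=f(\xi)$. In each application above, (6) gives
$$|f(\xi_{B_j}+y_j)-f(u_{B_j}+y_j)-\Delta_{B_j}|\le\delta/(2n).$$
The differences $f(\xi_{B_j}+y_j)-f(u_{B_j}+y_j)$ telescope over $j$ to $f(\xi_P+v_P)-f(a_P+v_P)=\Delta_P-E_P$. At a leaf, $\Delta_A=E_A$. Summing over the tree yields $|f(\xi)-E(\xi,z(\xi))|\le\delta$. ∎

By stationarity, the gradient of $E(\xi,z(\xi))$ with respect to $\xi_i$ is $\nabla_{\xi_i}f(\xi_i+v_i)$. Cauchy's estimate therefore also gives
$$|\nabla_{\xi_i}f(\xi_i+v_i)-\nabla_{\xi_i}f(\xi)|\le2\delta/\lambda\qquad\text{for }|\xi|<\lambda/2.\tag{13}$$

### D.4 Theorem 3.2(b, c): The Upper Bound

Let $\Omega\subset\mathbb C$ be the open $\sigma/4$-neighborhood of $[0,1]$.

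**Lemma D.4 (Continuation).** *There is $\vartheta\in(0,1)$, depending only on $\sigma$, with the following property. For every $K$, there are constants $c_0,\dots,c_K$ with $|c_j|\le2^j/(1-\vartheta)$ such that every bounded holomorphic $g$ on $\Omega$ satisfies*
$$\Big|g(1)-\sum_{j\le K}c_j[t^j]g\Big|\le\frac{\vartheta^{K+1}}{1-\vartheta}\sup|g| .$$

*Proof.* Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$ and $\chi(\vartheta)=1$ for some $\vartheta\in(0,1)$. The Taylor coefficients of $g\circ\chi$ are bounded by $\sup|g|$. Truncating this series at order $K$ and evaluating at $\vartheta$ gives the claim, with $c_j=\sum_{m\le K}\vartheta^m[t^m]\chi^j$. The bound on $c_j$ follows from $|\chi|\le2$. ∎

**Lemma D.5 (Routing).** *Fix a depth $l\ge1$ and $T>0$. There is an HSA head with the following property. For each node $A$ of depth $l$ with parent $P$, every token in $\ell(A)$ attends uniformly to $\ell(P)\setminus\ell(A)$, with total weight at least $1-hNe^{-T/N}$.*

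*Proof.* Let all queries and keys equal one normalized vector. Put $\pi_A=\sqrt T$ at depth $l$, and $\pi_A=0$ elsewhere. Then $e^{-\psi}$ equals $e^T$ between siblings of depth $l$, and $1$ between all other siblings. In particular, $D\ge1$ at every non-root node.

Induction from the leaves gives $\alpha(A)=N_A-1$, whereas $D(A)\ge e^T$. Hence $\alpha(A)/D(A)\le Ne^{-T}$. For a proper ancestor $B\ne R$ of $A$, induction upward gives $\alpha(B)\ge e^{TN_A/N_B}\ge e^{T/N}$. Also $D(B)-\alpha(B)\le N$, so $\alpha(B)/D(B)\ge1-Ne^{-T/N}$. The claim follows from (1). ∎

**Parameters**: Choose $K=O(k)$ with $K\ge k$ and $\frac2\sigma\cdot\frac{\vartheta^{K+1}}{1-\vartheta}\le\frac\epsilon2$. Put $\delta=(nK)^{-C_1hK}$, and take $x_0$, $\mathcal S$ and $\lambda$ from Appendix D.3. Since $h\le n$, we have $\log(1/\lambda)\le Ch(\log(nK)+\log C_1)$, with $C$ independent of $C_1$. A sufficiently large $C_1$ therefore ensures
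$$\frac{\delta\,(8/\lambda)^{K+1}}{1-\vartheta}\le\frac\epsilon2.\tag{14}$$
With the constant in Theorem 3.2(b) large enough, the skeleton sizes are at most $2r(\delta^7)\le2r$.

**The correctness of Algorithm 2**: Let $e_m$ be the vector of rounding errors in sweep $m$, so that $|e_m|\le\delta$. Put $e(t)=\sum_{m=1}^Ke_mt^m$. The computed series satisfies
$$z(t)=\Phi(t\xi,z(t))+e(t)\pmod{t^{K+1}}.$$
By (10), so does $Z(t\xi,e(t))$. Both series vanish at $t=0$, and the equation determines their coefficients in the order given in Appendix C. Hence they agree through order $K$.

We have $|\xi|\le9/8$. So for $|t|\le\lambda/4$, we have $|t\xi|<\lambda/2$ and $\|e(t)\|_*\le\delta$. Cauchy's estimate and (14) give
$$|u_{A,m}|\le(4/\lambda)^m\le1/\delta.\tag{15}$$

We treat values and gradients together. Let the pair $(\Psi,g)$ be either $(E,f)$, or $(\partial_cf(\xi_i+v_i),\partial_cf)$ for a coordinate $c$ of token $i$. In both cases $|\Psi(\xi,z)|\le4n/\sigma$ on $\mathbb D(\lambda)\times\mathbb B$. The Schwarz lemma in the variable $e$ shows that replacing $Z(t\xi,0)$ by $Z(t\xi,e(t))$ changes $\Psi$ by at most $32n\delta/\sigma\le\delta/\lambda$. Together with Theorem 3.4 and (13), this gives
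$$|\Psi(t\xi,Z(t\xi,e(t)))-g(t\xi)|\le3\delta/\lambda\qquad\text{for }|t|\le\lambda/4 .$$
The $j$th Taylor coefficients of these two functions differ by at most $(3\delta/\lambda)(4/\lambda)^j$. By (14), their $c_j$-weighted sums differ by at most $\epsilon/2$.

For $t\in\Omega$, the point $x_0+t\xi$ lies within $\frac\sigma8+\frac\sigma4\cdot\frac98<\frac\sigma2$ of $Q$. So $g(t\xi)$ is holomorphic on $\Omega$ and bounded by $2/\sigma$. Lemma D.4 contributes a further error of at most $\epsilon/2$. Thus $\sum_jc_j[t^j]\Psi(t\xi,z(t))$ is within $\epsilon$ of $\phi(x)$ or $\partial_c\phi(x)$, respectively.

**Implementation by HSA**: For every non-root node $A$ on its path to the root, a token stores the coefficients of $v_A$, of $u_A$, and of $u_B$ for $B\in sib(A)$. Step 2 of Algorithm 2 then needs no communication.

Step 1 uses one layer for each depth $l=h,\dots,1$. Every token below a node $A$ of depth $l$ computes the same vector $u_{A,m}$ from its stored data. Its value vector has $b$ slots, one for each child position, each holding $2r$ complex numbers. It writes $u_{A,m}/N_A$ in the slot of $A$, and zero in the others. Tokens of depth less than $l$ send zero.

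Apply the head of Lemma D.5, and let each token below $A$ multiply its output by $N_P-N_A$. By (15), it obtains $u_{B,m}$ for every sibling $B$, with an error per real coordinate of at most
$$N\big(2^{-p}+2hNe^{-T/N}/\delta\big).$$
For suitable $p=O(\log(1/\delta))$ and $T=O(N\log(1/\delta))$, this is less than $\delta/2$, and all values are at most $2^p$. Rounding to the grid then recovers $u_{B,m}$ exactly.

After $hK$ layers, token $i$ outputs
$$\mathrm{Re}\sum_{j\le K}c_j[t^j]\sum_{A:\,i\in\ell(A)}\frac N{N_A}E_A(t\xi,z(t)).$$
The mean of these numbers is the output of Algorithm 2. The gradient estimate uses only $\xi_i$ and $v_i(t)$, so it is available at token $i$. This proves (b).

**Size and construction**: The network uses only the Taylor polynomials, through order $K$, of $U_A$, $V_A$, $E_A$ and $\nabla_{\xi_i}f(\xi_i+v_i)$. By (2) and (7), each depends only on the restriction of $f$ to the coordinates in $I_A$, in $J_A$, and in the supports of its arguments. There are at most $d+2(b+2)r$ such coordinates.

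Each polynomial therefore has $(d+br+b)^{O(K)}$ coefficients. They are obtained from the derivatives of $\phi$ at $x_0$ of order at most $K+2$, by formal inversion of $M$ and Picard iteration of (7). Each iteration fixes one more degree, so this takes $(d+br+b)^{O(K)}$ operations per node. The $c_j$ are universal constants for given $\sigma$ and $K$.

Each token evaluates the polynomials of at most $h+1$ nodes per sweep, and each attention layer takes $O(Nbw)$ operations. Algorithm 1 takes $\mathrm{poly}(n,\Lambda)=\mathrm{poly}(n,k)$ operations. This proves (c). ∎

### D.5 Proposition 4.1: Depth and Analyticity

**Part 1**: We use two published results.

- *Abelson [1].* If two parties compute a polynomial by exchanging $q$ numbers, the last of which is its value, and each number is a polynomial in the sender's input and the earlier messages, then the mixed Hessian has rank at most $q$.
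- *Nisan and Wigderson [16].* Let two parties each hold a map from $\{\pm1\}^m$ to itself, and apply the maps alternately $j$ times to a fixed starting point. For fixed $j$, every deterministic protocol that finds the parity of the result with fewer than $j$ messages uses $\Omega(2^m)$ bits.

Take $d=m$, and tokens $x_{1,\beta},x_{2,\beta}$ for $\beta\in\{\pm1\}^m$. The root separates the two groups. For $i=1,2$ and $y\in\mathbb C^m$, put
$$F_i(y)=\sum_\beta x_{i,\beta}\prod_{l=1}^m\frac{1+\beta_ly_l}2 .$$
Apply $F_1$ and $F_2$ alternately, $j=2L+2$ times in all, to $(1,\dots,1)$. Let $\phi$ be $c$ times the product of the coordinates of the result. For $|x|\le2$, we have $|F_i(y)|\le2(1+|y|)^m$. So some $c=\exp(-O(m^{j+1}))$ makes $\phi$ admissible.

Across any cut, each application of $F_i$ requires exchanging two partial sums in $\mathbb R^m$. Abelson's bound gives $r(\delta)\le2jm+1$.

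On sign inputs, $\phi/c$ is the parity of the final pointer. Take $\epsilon=c/4$ and apply Lemma D.1. In one more message of $O(\log(1/c))$ bits, Alice sends her share of the output modulo $4$, to accuracy $c/4$. Bob then knows the parity after $2L+1<j$ messages. Hence $wp=\Omega(2^m)=\Omega(N)$.

**Part 2**: Take $d=1$ and $N=2m$. The Gilbert–Varshamov bound gives a set $\mathcal C\subseteq\{\pm1\}^m$ of size $2^{\Omega(m)}$ with pairwise Hamming distances at least $m/4$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/5,\infty)$. For the two halves $x,y$ of the input, put
$$\phi(x,y)=\sum_{\beta\in\mathcal C}\chi\big(\|x-\beta\|_2^2/m\big)\,\chi\big(\|y-\beta\|_2^2/m\big).$$
The summands have disjoint supports, so the chain rule gives the derivative bounds. Locally, $\phi$ is a function of two sums of one-variable terms. Its Hessian is therefore a diagonal matrix plus a matrix of rank at most $2$, and $r(\delta)\le2$.

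On $\mathcal C\times\mathcal C$, the function $\phi$ is the indicator of equality. If two distinct diagonal inputs shared a transcript in Lemma D.1, the alternating-sum argument of Appendix D.1 would give $2\le4\epsilon=1$. Hence $\mathrm{cost}(1/4)=\Omega(m)$. ∎

## E Limitations

The hierarchy is given, and Corollary 3.3 requires polylogarithmic height and branching factor. The analyticity radius $\sigma$ is fixed, and the constants deteriorate quickly as it shrinks. In particular, the upper bound does not cover the hard-attention limit. Because the two rank thresholds in Theorem 3.2 differ, the theorem does not determine the cost when singular values decay only polynomially.

The constructed network is a new model, and it does not reuse the weights of the original one. Its token-wise maps depend on position and use exact arithmetic; finite precision is imposed on the attention outputs. Its attention cost is polylogarithmic in $1/\epsilon$, but its token-wise polynomials have size $(d+br+b)^{O(\log(1/\epsilon))}$. We have not tested the construction experimentally.
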